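# COMPACT (1+ε)-FORMULATIONS FOR THE PLANAR TSP AND RELATED MIXED ROUTING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every fixed ε > 0, the Graphical Traveling Salesman Problem on a planar graph has an explicit linear relaxation of polynomial size whose integrality gap is at most 1+ε. The relaxation does not depend on the costs, so it enforces every valid inequality of the polyhedron up to that factor. The result is proved for the Mixed General Routing Problem on planar graphs, and on graphs of bounded genus, under two assumptions: every vertex is required, and the cost of returning from the head of an arc to its tail is at most a fixed multiple of the cost of the arc. For undirected planar graphs, arbitrary non-required vertices can be allowed with a relaxation of quasi-polynomial size. All guarantees refer to the total cost of a tour.

**Key Words:** Polyhedral Combinatorics, Extended Formulations, Integrality Gap, Planar Graphs, General Routing Problem, Traveling Salesman Problem.

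## 1 Introduction

Cutting-plane algorithms for routing problems rely on lists of valid inequalities that are known before any cost is specified. These lists have grown for decades, and they remain incomplete. This paper asks whether, on the nearly planar networks where arc routing is applied, a small linear system can determine the optimal cost to any prescribed accuracy.

We work with the *Mixed General Routing Problem* (MGRP). An instance consists of a strongly connected mixed graph with nonnegative costs on its links (edges and arcs), in which some links and some vertices are required. A cheapest closed walk containing all the required elements is sought. Special cases include the Rural Postman Problem (RPP), the Mixed Chinese Postman Problem, and the Graphical TSP (GTSP) together with its asymmetric version.

Corberán, Romero & Sanchis (2003) began the study of the associated polyhedron, building on Cornuéjols, Fonlupt & Naddef (1985) and Chopra & Rinaldi (1996). They showed that its nontrivial facets are *configuration inequalities*, described several large families of them, and obtained very good bounds in experiments.

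Worst-case results have been less encouraging. The subtour relaxation has a gap approaching 4/3 already on three long parallel paths. Exact linear formulations of the TSP need exponential size (Fiorini et al., 2015; Rothvoss, 2017), and even the separation of comb inequalities is NP-hard (Finet & Drouin-Touchette, 2026). Planarity is known to help with particular families. Barahona (1993) gave compact formulations for planar cuts and matchings. Letchford (2000) separated a superclass of the combs on planar support graphs, and Cook, Espinoza & Goycoolea (2010) did so for clique trees with a bounded number of handles.

The planar TSP also has approximation schemes (Arora et al., 1998; Klein, 2006, 2008). They apply dynamic programming to a decomposition chosen after the costs are known, so they do not give a small description of the polyhedron. Cost-independent approximate formulations are known for knapsack sets (Bienstock, 2008) and for stable sets and vertex covers in minor-free graphs (Magen & Moharrami, 2009). We know of none for the planar TSP.

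Let G be a planar mixed graph with m links. We construct relaxations $Q_k(G)$ of size $m^{O(k)}$ with the following properties.

- Suppose that all vertices are required and that, for each arc, returning from its head to its tail costs at most β times the arc. Then the gap is at most 1+ε for $k=O((\beta/\varepsilon)^6)$. On undirected graphs this covers all nonnegative costs.
- If G is undirected and the required vertices are arbitrary, the gap is at most 1+ε for $k=(\log m/\varepsilon)^{O(1)}$.

The formulation combines three known devices: the single-commodity flow of Gavish & Graves (1978), face potentials for planar circulations (Hassin, 1981), and the local distributions of Sherali & Adams (1990). Together they make connectivity a condition on pairs of faces. Two further steps give the bound. First, we show that the linear system can itself certify the rerouting onto a greedy planar spanner (Althöfer et al., 1993; Klein, 2008), whichever costs define the spanner. Second, tours sampled in different regions must be joined without creating a large imbalance. For this we adapt the colliding particles of Harris (1965).

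Section 2 gives the formulation and Section 3 its basic properties. The bound on the gap is proved in Section 4. Non-required vertices are treated in Section 5, and other routing problems and graphs of bounded genus in Section 6.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be strongly connected and loopless, with $m\ge2$ links. Parallel links and non-required edges are allowed. Let $R$ be the set of required links and $x^R$ its incidence vector. The set $V_R$ of required vertices contains the ends of these links and has at least two elements.

Each link has two *darts* $s$ and $\bar s$, one for each direction. A dart is *legal* unless it runs against an arc. A *lax tour* is a closed walk that visits $V_R$ and contains a legal dart of every required link. A *tour* is a lax tour with legal darts only. If a tour uses each link $e$ exactly $x_e+x^R_e$ times, then $x$ is a *semitour*, and MGRP(G) is the convex hull of the semitours.

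For costs $c\ge0$, let $\mathrm{opt}(c)$ be the least total cost of a tour. Let $\tau(c)$ be the least cost of a spanning tree, ignoring directions, and let $\mathrm{dist}(u,v)$ be the least cost of a legal path from $u$ to $v$. We say that $c$ has *detour ratio* at most β, where $\beta\ge1$, if
$$\mathrm{dist}(v,u)\le\beta c_a\qquad\text{for every arc }a=(u,v).$$
Reversing a shortest path link by link then gives $\mathrm{dist}(v,u)\le\beta\,\mathrm{dist}(u,v)$ for all $u,v$.

Fix a plane embedding of G. We identify the links with the edges of the dual graph $G^*$. The cycles of $G^*$ are the minimal cut-sets of G, and the complement of a spanning tree of G is a spanning tree of $G^*$.

A *flow* is a function φ on the darts with $\varphi(\bar s)=-\varphi(s)$. It is a *circulation* if its net outflow at every vertex is zero. Let $L(s)$ be the face on the left of $s$. For a function $p$ on the faces put
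$$\nabla p(s)=p(L(s))-p(L(\bar s)).$$
The integer circulations are exactly the flows $\nabla p$ with $p$ integer.

Fix $r\in V_R$. Let $\varphi^0$ send one unit from every other required vertex to $r$ along some fixed spanning tree. A *labelling* assigns a pair of integers $(\omega(f),h(f))$ to each face $f$. Its *net flow* is $\nabla\omega$ and its *load* is $\varphi^0+\nabla h$. A link is *active* if it is required or has nonzero load. For a dart $s$ of link $e$ define
$$t(s)=(\nabla\omega(s))^+ +b_e, \tag{1}$$
where $a^+=\max(a,0)$. Here $b_e=1$ if $e$ is active and has zero net flow, or if $e$ is a required arc whose legal dart has negative net flow. Otherwise $b_e=0$. Thus $t(s)$ depends only on the labels of the faces in $S(s)=\{L(s),L(\bar s)\}$.

Let $\Lambda=\{-3m^2,\dots,3m^2\}^2$ and $k\ge4$. We introduce a variable $\mu_S(\sigma)\ge0$ for each set $S$ of at most $k$ faces and each $\sigma\in\Lambda^S$, and variables $y(s),u(s)\ge0$ for each dart. Writing $t_\sigma(s)$ for the value of (1) under σ, the constraints are
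$$\mu_\emptyset=1,\qquad \sum_{\lambda\in\Lambda}\mu_{S\cup\{f\}}(\sigma,\lambda)=\mu_S(\sigma)\qquad(|S|<k,\ f\notin S), \tag{2}$$
$$y(s)=\sum_{\sigma}\mu_{S(s)}(\sigma)\,t_\sigma(s)\qquad\text{for every dart }s, \tag{3}$$
$$y(s)=u(s)=0\qquad\text{for every illegal dart }s, \tag{4}$$
$$\sum_{s\text{ leaving }v}u(s)=\sum_{s\text{ entering }v}u(s)\qquad(v\in V), \tag{5}$$
$$x_e+x_e^R=y(s)+y(\bar s)+u(s)+u(\bar s)\qquad\text{for every link }e=\{s,\bar s\}. \tag{6}$$
Let $Q_k(G)$ be the projection of this system onto $x$, and let $\mathrm{lp}_k(c)$ be the minimum of $c(x+x^R)$ over $Q_k(G)$. We write $X_e=y(s)+y(\bar s)$. Note that $X_e\ge1$ for $e\in R$.

## 3 Basic Properties

**Lemma 1**

*(a) For every labelling, some lax tour uses each dart $s$ at most $t(s)$ times.*

*(b) For every tour, there is a labelling with values in Λ such that the tour uses each dart $s$ at least $t(s)$ times.*

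**Proof:** (a) Since $t(s)-t(\bar s)=\nabla\omega(s)$, the digraph with $t(s)$ copies of each dart has equal indegrees and outdegrees. By (1), it uses every active link and contains a legal dart of every required link. If a vertex set meets $V_R$ and avoids $r$, its net outgoing load is positive, so its cut-set contains an active link. Hence one component contains $V_R$. Take an Euler tour of that component.

(b) Mark one traversal of each required link and one visit to each required vertex, and erase the cycles between consecutive marks. The remaining tour uses each link at most $|R|+|V_R|+1\le3m$ times. Write its net flow as $\nabla\omega$.

Send one unit from each required vertex to $r$ along a spanning tree of the links of this tour, and write that flow as $\varphi^0+\nabla h$. Then $|\nabla h|\le2m$. If ω and $h$ are taken to vanish on the outer face, all labels lie in Λ. Every active link is used by the tour. So $b_e=1$ only for edges that it uses equally often, and at least once, in the two directions. ♦

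**Theorem 1** *$\mathrm{MGRP}(G)\subseteq Q_k(G)$, and system (2)–(6) can be written down in time $m^{O(k)}$.*

**Proof:** Given a tour, concentrate μ on the labelling of Lemma 1(b) and let $u$ count the remaining traversals. The size bound holds because there are at most $m$ faces and $O(m^4)$ labels. ♦

Each $\mu_S$ is a probability distribution, but there need not be a global distribution with these marginals. The following standard fact gives one on graphs of small treewidth. It is important that $J$ need not be a subgraph of $G^*$.

**Lemma 2** *Let μ satisfy (2), and let $J$ be any graph of treewidth at most $k-1$ whose nodes are faces. There is a random labelling of $J$ whose distribution on each node, and on the ends of each edge, is given by μ.*

**Proof:** Root a tree decomposition with bags of size at most $k$. Going down from the root, sample each bag $S$ from $\mu_S$, conditioned on the labels that it shares with its parent. By (2) and induction, each bag has distribution $\mu_S$. ♦

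For example, a minimal cut-set $\delta(S)$ is a cycle of $G^*$. If it separates two required vertices, it contains an active link under every labelling. Lemma 2 then gives
$$X(\delta(S))\ge1. \tag{7}$$
More generally, configuration inequalities of small treewidth hold with no loss.

**Theorem 2** *Let $V_R=V$, and partition $V$ into sets inducing strongly connected subgraphs. Let $ax\ge a_0$ be valid for MGRP(G), with $a_e=0$ on the links inside these sets. If shrinking the sets gives a graph of treewidth at most $k-2$, then the inequality is valid for $Q_k(G)$.*

**Proof:** Contract a spanning tree of each set. Planar duality increases treewidth by at most one (Bouchitté, Mazoit & Todinca, 2003), so the links between different sets form a subgraph of $G^*$ of treewidth at most $k-1$. Label it by Lemma 2.

By (4) and the argument of Lemma 1(a), the values $t(s)$ on these links form a tour of the shrunk graph. By strong connectivity, it extends to a tour of G using links inside the sets. Taking expectations gives $a(X-x^R)\ge a_0$.

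Finally, $u$ is a nonnegative combination of legal cycles. Each has nonnegative $a$-value, since it can be added to a tour any number of times. ♦

We will use two known results. The first is the strong-diameter form, due to Abraham et al. (2019), of a theorem of Klein, Plotkin & Rao (1993). The second is due to Robertson & Seymour (1984).

**Lemma 3**

*(a) There is a constant κ such that every planar graph with edge lengths $\ell\ge0$ has, for each $\Delta>0$, a random partition of its nodes with two properties. Each part induces a connected subgraph of diameter at most Δ, and each edge $e$ joins different parts with probability at most $\kappa\ell_e/\Delta$.*

*(b) A planar graph of unweighted radius $d$ has treewidth at most $3d+1$.*

## 4 The integrality gap

**Theorem 3** *There is an absolute constant $C$ with the following property. Let G be planar, $0<\varepsilon\le1$ and $k\ge C(\beta/\varepsilon)^6$. For every $c\ge0$ with detour ratio at most β,*
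$$\mathrm{lp}_k(c)\le\mathrm{opt}(c)\le(1+\varepsilon)\,\mathrm{lp}_k(c)+\varepsilon\,\tau(c). \tag{8}$$
*If all vertices are required, then $\mathrm{opt}(c)\le(1+\varepsilon)\,\mathrm{lp}_k(c)$.*

Throughout this section, fix $c$, an optimal solution of (2)–(6) with value $z=\mathrm{lp}_k(c)$, and a spanning tree $T$ of cost $\tau=\tau(c)$. The flow along $T$ with the same supplies as $\varphi^0$ differs from $\varphi^0$ by a gradient. After translating $h$ by a fixed function, we may therefore assume that $\varphi^0$ vanishes outside $T$. From now on we use only that the label sets are finite.

Put $\hat c(s)=c_e$ if $s$ is a legal dart of a required link $e$. For any other dart, let $\hat c(s)$ be the distance from its tail to its head. Replacing these other darts by shortest paths turns a lax tour into a tour, so every lax tour has $\hat c$-cost at least $\mathrm{opt}(c)$.

Let $w_e=\hat c(s)+\hat c(\bar s)$. If $s$ is legal or $e\notin R$, then $w_e\le2\beta\hat c(s)$. Consequently
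$$\sum_s\hat c(s)y(s)\le z,\qquad w(R)\le\sum_e w_eX_e\le2\beta z,\qquad w(T)\le2\beta\tau. \tag{9}$$

### 4.1 Discarding links

The links outside $T$ form a spanning tree of $G^*$, which we root at the outer face. For any other face $f$, let $e_f$ be the link joining it to its parent, and let $s_f$ be the dart of $e_f$ with $f$ on its right.

Fix $0<\eta\le1$. All links of $T$ are *kept*. The others are kept or *discarded*, working from the leaves to the root. When $f$ is reached, let $D_f$ consist of $f$ and the descendants joined to it by discarded links. Let $P_f$ be the set of darts of kept links, other than $e_f$, whose left face is in $D_f$, and let $\bar P_f$ be the set of their reverses. Discard $e_f$ if and only if it is non-required and
$$\hat c(P_f)\le(1+\eta)\hat c(s_f),\qquad \hat c(\bar P_f)\le(1+\eta)\hat c(\bar s_f). \tag{10}$$

Let $H$ be the set of kept links. Let $\pi(f)$ be the highest face that can be reached from $f$ through discarded links. Contracting the discarded links in $G^*$ gives a planar graph $H^*$, whose nodes we identify with the faces $\pi(f)$.

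A labelling of $H^*$ is *extended* to all faces by giving $f$ the label of $\pi(f)$. Discarded links then have zero net flow and zero load, so they are not used. For a dart $s$ of $H$, let $t'(s)$ be the value of (1) in the extended labelling. It depends only on the labels of $\pi(L(s))$ and $\pi(L(\bar s))$, so it has a well defined mean $y'(s)$ under μ. Put $X'_e=y'(s)+y'(\bar s)$.

**Lemma 4** *With sums taken over the darts and links of $H$,*
$$\sum_s\hat c(s)y'(s)\le(1+\eta)z,\qquad \sum_e w_e(1+X'_e)\le\frac{14\beta^2}{\eta}(z+\tau).$$

**Proof:** *The values $y'$.* For a dart $s$ of $H$, form a list consisting of

- the dart $s$ itself,
- the dart $s_f$, for each discarded $e_f$ with $s\in P_f$,
- the dart $\bar s_f$, for each discarded $e_f$ with $s\in\bar P_f$.

In $G^*$ the listed darts form a walk between $\pi(L(\bar s))$ and $\pi(L(s))$. Take any labelling of the faces on this walk. By telescoping, the net flow of $s$ after extension is the sum of the original net flows over the list. The same holds for the load, since $\varphi^0$ vanishes on discarded links. We claim that
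$$t'(s)\le\sum_{s'\text{ in the list}}t(s'). \tag{11}$$

The difference between the two sides is unchanged when $s$ is reversed, so we may choose its direction. If $b_e=0$ after extension, (11) follows from the subadditivity of $a^+$. Otherwise there are two cases.

- The link is a required arc. Take $s$ legal. Then $t'(s)=1\le t(s)$.
- After extension the link is active and has zero net flow. Then some listed link was active, so some listed dart or its reverse is used. The sum in (11) equals the corresponding sum for the reversed darts, so both are at least $1=t'(s)$.

If the ends of the walk differ, the walk is a path. If they coincide, its edges contain at most one cycle. In either case the treewidth is at most two after an edge is added between the ends. By Lemma 2 we may take expectations in (11), which replaces $t',t$ by $y',y$.

Multiply by $\hat c(s)$ and sum. For a discarded link, $y(s_f)$ receives the coefficient $\hat c(P_f)$ and $y(\bar s_f)$ receives $\hat c(\bar P_f)$. The first inequality of the lemma follows from (9) and (10). Multiplying by $w_e$ instead gives
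$$\sum_e w_eX'_e\le(1+\eta)2\beta z\le4\beta z. \tag{12}$$

*The weight of $H$.* The set $P_f\cup\{\bar s_f\}$ is obtained from the boundaries of the faces in $D_f$ by deleting pairs of opposite darts. It therefore has equal indegrees and outdegrees, and $P_f$ contains a path from the tail of $s_f$ to its head. If $e_f\notin R$, it follows that $\hat c(P_f)\ge\hat c(s_f)$ and $\hat c(\bar P_f)\ge\hat c(\bar s_f)$.

Put $d_f=\hat c(P_f)+\hat c(\bar P_f)-w_{e_f}$. If $e_f$ is non-required and kept, one of the inequalities (10) fails, so $d_f\ge\eta w_{e_f}/(2\beta)$. If $e_f$ is required, $d_f\ge-w_{e_f}$.

The sets $D_f$ with $e_f$ kept are disjoint. In the corresponding sets $P_f$, each link of $T$ appears at most twice in total, and each other kept link at most once. Hence these $d_f$ sum to at most $2w(T)$, and
$$w(H)\le w(T)+w(R)+\frac{2\beta}{\eta}\bigl(2w(T)+w(R)\bigr)\le\frac{10\beta^2}{\eta}(z+\tau).$$
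Adding (12) completes the proof. ♦

### 4.2 Sorting labellings

We intend to divide $H^*$ into parts of diameter Δ and to label each part independently. A link lies between two parts with probability of order $1/\Delta$. However, the values of ω on its two sides may differ by an amount of order Δ, so the expected extra cost need not be small. The next lemma reduces this difference to order $\sqrt\Delta$, while nearly preserving the expected use of each dart.

**Lemma 5** *Let $(\omega,h)$ be a random labelling of a finite set $K$, taking finitely many values, and put $\bar\omega=\mathbb E\omega$ and $\xi=\omega-\bar\omega$. For every $o\in K$ and every integer $q\ge1$ there is a random labelling $(\hat\omega,\hat h)$ with the following properties.*

*(a) For all $f\in K$,*
$$\mathbb E|\hat\omega(f)-\bar\omega(f)|\le1+\sqrt{q\,\mathbb E|\xi(f)-\xi(o)|}.$$

*(b) Let $f,g\in K$ and $t=(a+\omega(f)-\omega(g))^++b$, where $a$ is an integer constant and $b\in\{0,1\}$ is a function of $\omega(f)-\omega(g)$, $h(f)$ and $h(g)$. The value $\hat t$ of this function at the new labelling satisfies*
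$$\mathbb E\hat t\le\mathbb Et+\frac4q\,\mathbb E|\xi(f)-\xi(g)|.$$

**Proof:** Choose an integer $N$ so that $M=qN$ exceeds every possible value of $|\xi(f)-\xi(o)|$. Take independent copies $(\omega_i,h_i)$ of the labelling and independent uniform variables $U_i\in[0,M)$, for $i=1,\dots,N$.

For each $i$ and each $n\in\mathbb Z$, consider a *particle* whose position at $f$ is $\omega_i(f)+U_i+nM$. Almost surely, the positions at each $f$ are distinct. Define
$$n_f(v)=\sum_{i=1}^N\left\lfloor\frac{v-\omega_i(f)-U_i}{M}\right\rfloor,\qquad Z_j(f)=\min\{v:n_f(v)\ge j\}.$$
The function $n_f$ increases by one at each particle. We say that the particle at $Z_j(f)$ has *rank* $j$ at $f$. Note that $Z_{j+N}=Z_j+M$, and that each copy $i$ has exactly one particle of rank between 1 and $N$ at $f$.

Choose $J$ uniformly in $\{1,\dots,N\}$, and let $i(f)$ be the copy whose particle has rank $J$ at $f$. Set
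$$\hat\omega(f)=\lfloor Z_J(f)\rfloor-\lfloor Z_J(o)-\bar\omega(o)\rfloor,\qquad \hat h(f)=h_{i(f)}(f).$$

For any $f,g$ and any real $a$,
$$\sum_{j=1}^N\bigl(a+Z_j(f)-Z_j(g)\bigr)^+=\int_0^M\bigl(n_g(v)-n_f(v-a)\bigr)^+dv. \tag{13}$$
Indeed, the conditions $Z_j(g)\le v<Z_j(f)+a$ and $n_f(v-a)<j\le n_g(v)$ describe the same set of pairs $(j,v)$. This set is invariant under translation by $(N,M)$, and each side of (13) is its measure per period. By symmetry, (13) also holds with absolute values in place of positive parts.

(a) Take $g=o$ and $a=\bar\omega(o)-\bar\omega(f)$. For fixed $v$, the difference $n_o(v)-n_f(v-a)$ is a sum of $N$ independent terms. Given $\omega_i$, the $i$-th term equals the sign of $\xi_i(f)-\xi_i(o)$ with probability $|\xi_i(f)-\xi_i(o)|/M$, and is zero otherwise.

Each term thus has mean zero and variance $\theta/M$, where $\theta=\mathbb E|\xi(f)-\xi(o)|$. The expected absolute value of the sum is at most $\sqrt{\theta/q}$. By (13),
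$$\mathbb E|a+Z_J(f)-Z_J(o)|\le\frac MN\sqrt{\theta/q}=\sqrt{q\theta}.$$
The quantity inside the absolute value differs from $\hat\omega(f)-\bar\omega(f)$ by less than one.

(b) Bound the integrand in (13) by the sum of the positive parts of its $N$ terms. The $i$-th of these integrates to $(a+\omega_i(f)-\omega_i(g))^+$. Hence
$$\mathbb E\bigl(a+Z_J(f)-Z_J(g)\bigr)^+\le\mathbb E\bigl(a+\omega(f)-\omega(g)\bigr)^+. \tag{14}$$

Let $B$ be the event that different particles have rank $J$ at $f$ and at $g$. The rank of a particle of copy $i$ is a sum of $N$ integer parts, one for each copy $i'$. The term with $i'=i$ is the same at $f$ and at $g$. Each other term changes with probability at most $2\mathbb E|\xi(f)-\xi(g)|/M$.

Whether the rank changes does not depend on which particle of copy $i$ is considered. Moreover, $i(f)$ is uniform given all the copies and shifts. Therefore
$$\Pr(B)\le\frac2q\,\mathbb E|\xi(f)-\xi(g)|.$$

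Let $b_i$ be the value of $b$ in copy $i$. Outside $B$, the difference $Z_J(f)-Z_J(g)$ is the integer $\omega_{i(f)}(f)-\omega_{i(f)}(g)$, and $i(f)=i(g)$. So in all cases
$$\hat t\le\bigl(a+Z_J(f)-Z_J(g)\bigr)^++b_{i(f)}+2\cdot\mathbf 1_B .$$
Since $\mathbb Eb_{i(f)}=\mathbb Eb$, the result follows from (14). ♦

### 4.3 Building a tour

**Proof of Theorem 3:** The first inequality in (8) follows from Theorem 1. For the second, let $q$ be a positive integer with $3q^3+2\le k$. Apply Lemma 3(a) to $H^*$ with $\ell_e=1+X'_e$ and $\Delta=q^3$.

Since $\ell\ge1$, each part $K$ has treewidth at most $3\Delta+1$. Lemma 2 gives a random labelling of $K$. The mean $\bar\omega(f)$ is determined by $\mu_{\{f\}}$, so it does not depend on the partition.

If a link $e$ joins $f,g\in K$, then $\xi(f)-\xi(g)$ is its net flow minus the mean net flow. Thus $\mathbb E|\xi(f)-\xi(g)|\le2X'_e$. Summing along a shortest path to a chosen $o\in K$ gives $\mathbb E|\xi(f)-\xi(o)|\le2\Delta$.

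Apply Lemma 5 in every part and extend the resulting labelling of $H^*$. Let $\hat t$ be its vector (1). Conditionally on the partition, a dart $s$ of a link $e\in H$ satisfies the following bounds.

- If $e$ lies inside a part, Lemma 5(b) gives $\mathbb E\hat t(s)\le y'(s)+8X'_e/q$.
- If $e$ joins two parts, Lemma 5(a) bounds the expected deviation from $\bar\omega$ at each end by $1+\sqrt2q^2$. The positive part of the mean net flow is at most $y'(s)$. Hence $\mathbb E\hat t(s)\le y'(s)+3+2\sqrt2q^2\le y'(s)+6q^2$.

The second case has probability at most $\kappa\ell_e/q^3$, so
$$\mathbb E\hat t(s)\le y'(s)+\frac{8+6\kappa}{q}(1+X'_e).$$
By Lemmas 1(a) and 4,
$$\mathrm{opt}(c)\le\sum_s\hat c(s)\,\mathbb E\hat t(s)\le(1+\eta)z+\frac{14(8+6\kappa)\beta^2}{q\eta}(z+\tau).$$
Taking $\eta=\varepsilon/2$ and $q=\lceil56(8+6\kappa)\beta^2/\varepsilon^2\rceil$ proves (8).

If $V_R=V$, then $\tau\le\mathrm{opt}(c)$. After enlarging $C$ we may apply (8) with $\varepsilon/3$, which gives $\mathrm{opt}(c)\le\frac{3+\varepsilon}{3-\varepsilon}z\le(1+\varepsilon)z$. ♦

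## 5 Non-required vertices

Non-required vertices are usually removed by adding shortest-path links, but that transformation can destroy planarity. For undirected graphs we instead change the costs so that the term $\tau(c)$ in (8) becomes small. The change takes place only in the analysis.

The first lemma uses the shortest-path separators of Thorup (2004). In a planar graph with a rooted spanning tree and node weights, there are three paths to the root whose removal leaves no component with more than half of the weight.

**Lemma 6** *Let Γ be a planar graph with at most $m$ nodes, nonnegative edge lengths and radius at most 1, and let $0<\delta\le1$. There is a forest Φ in Γ such that any two nodes at distance $d$ are joined by a walk of length at most $d+\delta$ that makes $O(\delta^{-2}\log^5m)$ steps outside Φ.*

**Proof:** By an arbitrarily small perturbation we may assume that shortest paths are unique. Any two of them then meet in a subpath or not at all. Fix a shortest-path tree rooted at a centre.

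*A hierarchy.* Start with the set of all nodes. Given a set $K$, apply the separator theorem with unit weights on $K$. Let $S(K)$ be the part of the separator in $K$, and recurse on the components of $K\setminus S(K)$. The depth is $D=O(\log m)$.

The nodes removed by the proper ancestors of $K$ are closed under taking tree parents, and $K$ is a component of their complement. So $S(K)$ is a union of at most three shortest paths. Every neighbour of $K$ outside $K$ lies in $S(K')$ for some proper ancestor $K'$.

*A family of paths.* Divide each separator path into $O(D/\delta)$ node-disjoint *segments* of length at most $\delta/(8D)$. For a segment of $K$ and a segment of $K$ or of an ancestor, consider the shortest paths of Γ that go from the first segment to the second and lie in $K$, except possibly for their last node. If there are any, select one of least length.

Assign to $K$ its separator paths and its selected paths, omitting a last node that lies outside $K$. A set and its ancestors have at most $B=O(D^4/\delta^2)$ assigned paths. Paths assigned to incomparable sets are disjoint.

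*The forest.* Order all these paths with ancestors first, and give each node to the first path containing it. Let Φ contain each edge of a path whose two ends are given to that path. This is a union of disjoint paths.

Along any assigned path the owner changes at most $2B$ times. Two consecutive nodes with the same owner are joined by an edge of Φ. So each assigned path has at most $2B$ edges outside Φ.

*The walks.* Let $P$ be a shortest path and $K$ the smallest set of the hierarchy containing it. Then $P$ meets $S(K)$. The first node of $P$ lies in some $S(K_0)$. If $K_0\ne K$, follow $P$ until it leaves $K_0$, at which point it reaches $S(K_1)$ for a proper ancestor $K_1$. Continue until $S(K)$ is reached, and do the same from the other end.

This divides $P$ into at most $2D+1$ pieces, each of which was a candidate for a selected path. Replace each piece by that selected path, joined to the ends of the piece along the two segments. The total length grows by less than δ, and $O(DB)$ steps lie outside Φ. ♦

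We also need the dual form of the Okamura–Seymour theorem (Hurkens, Schrijver & Tardos, 1988). In a connected plane graph with costs $c\ge0$, there are cut-sets with weights $\lambda_i\ge0$ having two properties. The total weight of the cut-sets containing an edge $e$ is at most $c_e$. The total weight of those separating two vertices of the outer face is at least the distance between these vertices. By splitting them, the cut-sets may be taken minimal.

**Theorem 4** *Let G be undirected and planar, with arbitrary $R$ and $V_R$, and let $0<\varepsilon\le1$. There is $k=O(\varepsilon^{-18}\log^{30}m)$ such that $\mathrm{opt}(c)\le(1+\varepsilon)\,\mathrm{lp}_k(c)$ for all $c\ge0$.*

**Proof:** Take an optimal solution with value $z$, so that $cX\le z$.

*A cheap subgraph.* Apply Lemma 3(a) to $G^*$ with lengths $X$ and $\Delta=1/4$. Call a link *inner* if it lies inside a part and has $X_e\le1/4$. Fix a partition for which the other links cost at most $\kappa'z$, where $\kappa'=4\kappa+4$.

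Every dual cycle of inner links is a sum, modulo two, of fundamental cycles of a shortest-path tree of its part. These have length at most $3/4$, so by (7) none of them separates required vertices. Hence no cut-set of inner links separates required vertices. Deleting the inner links from G therefore leaves a component $F$ that contains $V_R$. It also contains $R$, and $c(F)\le\kappa'z$.

*The regions.* Call the faces of $F$ *regions*. Cut out each region as a disc bounded by a cycle, duplicating repeated boundary vertices and links. Every link that meets a vertex of $F$ and is not in $F$ is inner. So the faces of G along the boundary of a region all belong to one part, and their mutual dual distances within the region are at most $1/4$.

In the dual graph of the region, apply Lemma 6 to the ball of radius 1 about one of these faces, with $\delta=\varepsilon/(3\kappa')$. Let $W=O(\varepsilon^{-2}\log^5m)$ be the resulting bound on the number of steps. Let Φ be the union of the forests over all regions, which is a forest in $G^*$.

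*New costs.* Apply the cut packing theorem in each disc, and retain the minimal cut-sets that separate boundary vertices. Each consists of two boundary links and a dual path across the region. Every link of $F$ has two copies, so $\sum_i\lambda_i\le c(F)$, with the sum taken over all regions.

Replace each dual path by the walk of Lemma 6 with the same ends. Put $c'_e=c_e$ on $F$. Elsewhere, let $c'_e$ be the total weight of the new walks using $e$, counted with multiplicity. Then
$$c'X\le cX+\delta\,c(F)\le(1+\varepsilon/3)z.$$
The links outside Φ form a connected spanning subgraph of G, so
$$\tau(c')\le(1+W)\,c(F)\le(1+W)\kappa'z.$$

A new walk together with its two boundary links is, modulo two, a cut-set of the disc. It divides the boundary cycle exactly as the old cut-set did. Hence any path across a region has $c'$-cost at least the $c$-distance between its ends. Splitting a tour at the vertices of $F$, and replacing these paths by $c$-shortest paths, shows that $\mathrm{opt}(c)\le\mathrm{opt}(c')$.

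*Conclusion.* The formulation does not depend on the costs, so $\mathrm{lp}_k(c')\le c'X$. Apply (8) to $c'$ with $\beta=1$ and accuracy $\varepsilon'=\varepsilon/(4+2(1+W)\kappa')$. This gives
$$\mathrm{opt}(c)\le\mathrm{opt}(c')\le(1+\varepsilon/3+\varepsilon/2)z$$
for $k\ge C\varepsilon'^{-6}$, and $C\varepsilon'^{-6}=O(\varepsilon^{-18}\log^{30}m)$. ♦

## 6 Relationship with other Routing Problems

**Graphical TSP:**

Here $A=R=\emptyset$ and $V_R=V$. Theorem 3 becomes a statement about the whole polyhedron.

**Theorem 5** *For every connected planar graph G, every $0<\varepsilon\le1$ and $k=\lceil C\varepsilon^{-6}\rceil$,*
$$(1+\varepsilon)\,Q_k(G)\subseteq\mathrm{GTSP}(G)\subseteq Q_k(G).$$

**Proof:** Two copies of any edge can be added to a tour, so every valid inequality $cx\ge c_0$ of GTSP(G) has $c\ge0$. By Theorem 3, each $x\in Q_k(G)$ satisfies $(1+\varepsilon)cx\ge\mathrm{opt}(c)\ge c_0$. The second inclusion is Theorem 1. ♦

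**Note:** Unless P = NP, such relaxations cannot be constructed in time polynomial in both $m$ and $1/\varepsilon$. With unit costs and $\varepsilon<1/|V|$ they would decide planar Hamiltonicity, which is NP-complete (Garey, Johnson & Tarjan, 1976).

**Undirected RPP:**

On planar graphs and for fixed ε, Theorem 3 gives polynomial size when every vertex meets a required edge. Theorem 4 gives quasi-polynomial size without this condition.

**Mixed CPP and Asymmetric GTSP:**

All vertices are required in both problems. Theorem 3 therefore gives gap $1+\varepsilon$ on planar instances with bounded detour ratio. In a street network, this ratio measures the cost of going round the block to return to the start of a one-way street.

**Networks with overpasses:**

A bounded number of crossings gives a graph of bounded genus, and the construction extends to this case.

**Theorem 6** *Theorems 1 and 3 hold for graphs given with a cellular embedding in the orientable surface of genus γ. The system has size $m^{O(k+\gamma)}$, and $C$ depends only on γ.*

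**Proof:** The links outside a spanning tree of G contain a spanning tree of $G^*$, and $2\gamma$ links are left over. By subtracting a gradient, any flow can be made to vanish on the dual tree. A circulation that vanishes there is determined by its values on the leftover links.

Fix such a pair of trees. In Lemma 1(b), the net flow and the load can now be written as $\psi+\nabla\omega$ and $\varphi^0+\psi'+\nabla h$. The labels lie in Λ, and $(\psi,\psi')$ is one of $m^{O(\gamma)}$ pairs of integer circulations. Write one copy of (2) and (3) for each pair, using this net flow and load in (1). Require the values $\mu_\emptyset$ of the copies to sum to one, and let $y$ be the sum of their vectors. A linear cost is minimized with all the weight on a single copy.

Section 4 applies to that copy with three changes.

- Choose a dual spanning tree avoiding $T$. Translate both labels so that ψ and $\varphi^0+\psi'$ vanish on it.
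- Keep the $2\gamma$ leftover links and count them with $T$. Each non-required link has $w_e\le w(T)$, so $w(T)$ is replaced by at most $(2\gamma+1)w(T)+w(R)$.
- Apply Lemma 5(b) with $a=\psi(s)$.

Finally, both parts of Lemma 3 hold with constants depending on γ (Abraham et al., 2019; Eppstein, 2000). ♦

## 7 Conclusions

The GTSP polyhedron of a planar graph can be approximated to any fixed accuracy by one explicit linear system of polynomial size. The same system approximates the optimal MGRP cost when all vertices are required and the detour ratio is bounded. Under these conditions, bounds of any prescribed quality can be obtained without identifying or separating further families of facets.

The exponents are large, and we make no claim of practical efficiency. Two questions remain open here: whether the dependence on the detour ratio can be removed, and whether polynomial size suffices when there are arbitrary non-required vertices.
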